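# Symmetrical Perry algorithms with constant step length: Newton trajectories and the Hölder exponent 1/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm ACGSSV [N. Andrei, *Accelerated adaptive Perry conjugate gradient algorithms based on the self-scaling memoryless BFGS update*, J. Comput. Appl. Math. 325 (2017) 149-164] starts each line search with a step as long as the previous one. We ask which curve its search direction draws when this step is always accepted, without acceleration or restart, so that all steps have the same length $\ell$. Let the function be uniformly convex, with a gradient that is Hölder continuous of exponent $\gamma$. For $\gamma>1/3$, a new adaptive choice of the Perry parameter makes the iterates follow the Newton trajectory as $\ell\to0$. The error bound is independent of the dimension and uses no second derivatives. The exponent $1/3$ is sharp in the worst case: for $\gamma\le1/3$, every deterministic rule obeying the descent safeguard of ACGSSV has an error bounded away from zero on functions of four variables, which may depend on the rule and on $\ell$. In the same worst-case sense, the best order of the error is $\ell^{(3\gamma-1)/(2+2\gamma)}$ for $1/3<\gamma\le1/2$, and $\sqrt\ell$ for Lipschitz gradients. For the three parameter choices of ACGSSV the worst-case error does not tend to zero, even for Lipschitz gradients.

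**Key words:** Unconstrained optimization; Perry conjugate gradient direction; self-scaling memoryless BFGS update; Newton trajectory; Hölder continuity; lower bounds

**MSC:** 49M15; 65K05; 90C25; 90C53

## 1. Introduction

Consider the problem

$$\min\{f(x):x\in R^n\},\tag{1.1}$$

where $f$ is continuously differentiable and uniformly convex, with minimizer $x^*$. A conjugate gradient method computes

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\tag{1.2}$$

where $g_k=\nabla f(x_k)$. Put $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. By scaling and symmetrizing the direction of Perry [1], Andrei [2] obtained

$$d_{k+1}=-g_{k+1}+\left[\frac{y_k^Tg_{k+1}}{y_k^Ts_k}-\eta_k\frac{s_k^Tg_{k+1}}{y_k^Ts_k}\right]s_k+\frac{s_k^Tg_{k+1}}{y_k^Ts_k}y_k.\tag{1.3}$$

The last term comes from the symmetrization. This family was also studied by Liu and Xu [3]. By [2, Theorem 3.1], (1.3) is a descent direction under the safeguard

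$$\eta_k\ge2\|y_k\|^2/y_k^Ts_k.\tag{1.4}$$

The algorithm ACGSSV of [2] takes

$$\eta_k=\max\left\{1+t_k\left[\frac{\|y_k\|^2}{y_k^Ts_k}-\frac{y_k^Ts_k}{\|s_k\|^2}\right]+\frac{y_k^Ts_k}{\|s_k\|^2},\ \frac{2\|y_k\|^2}{y_k^Ts_k}\right\},\tag{1.5}$$

where $t_k$ is $1$, $\|s_k\|^2/y_k^Ts_k$ or $y_k^Ts_k/\|y_k\|^2$.

Under (1.4), the direction (1.3) is a positive multiple of the self-scaling memoryless BFGS direction with scaling $(\eta_k-\|y_k\|^2/y_k^Ts_k)^{-1}$. The safeguard says that this scaling does not exceed the one of Oren and Spedicato [4].

An exact line search cancels both $\eta_k$ and the symmetrizing term. To see what they do, one must look at inexact steps, and ACGSSV itself suggests which ones. Its Step 11 proposes a trial step of the same length as the preceding step. If this trial is always accepted, and acceleration and restart are omitted, then

$$x_{k+1}=x_k+\ell u_k,\qquad u_k=d_k/\|d_k\|,\tag{1.6}$$

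with a fixed $\ell>0$. *Which curve does this equilateral polygon approximate, and how well can a choice of $\eta_k$ make it do so?*

The relevant curve is the Newton trajectory [5],

$$\mathcal N=\{x:\nabla f(x)=\pi g_0\text{ for some }\pi\in[0,1]\}.$$

For $f\in C^2$ it is the closure of the orbit of $\dot x=-\nabla^2f(x)^{-1}\nabla f(x)$ starting at $x_0$, but its definition needs no Hessian. We call a run *$\varepsilon$-accurate* if, for some $N$, $\|x_N-x^*\|\le\varepsilon$ and the Hausdorff distance between $\{x_0,\dots,x_N\}$ and $\mathcal N$ is at most $\varepsilon$.

An *admissible rule* is any deterministic rule that selects $\eta_k$, subject to (1.4), from the points $x_0,\dots,x_{k+1}$ and the function values and gradients there. It may also use $\ell$ and the constants of the function class.

The closest earlier results that we know concern differential equations. Alvarez, Attouch, Bolte and Redont [6] showed that an inertial system with Hessian-driven damping approaches the continuous Newton method as its mass tends to zero. Castera, Attouch, Fadili and Ochs [7] extended this to variable masses, for convex functions of class $C^2$. Attouch and Svaiter [8] studied regularized Newton dynamics without differentiability. For the discrete memoryless BFGS method, Asl and Overton [9, 10] showed on a particular nonsmooth function that the scaling can decide between success and failure. None of these results determines how much smoothness the discrete method needs in order to follow $\mathcal N$.

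In this paper we determine it. Let the gradient be Hölder continuous of exponent $\gamma\in(0,1]$, and put

$$\nu_+=\frac{3\gamma-1}{2+2\gamma},\qquad \nu_-=\min\left\{\nu_+,\frac{\gamma(3\gamma-1)}{5\gamma-1}\right\},\tag{1.7}$$

where $\nu_-$ is used only for $\gamma>1/3$.

- For $\gamma>1/3$, an explicit admissible rule is $O(\ell^{\nu_-})$-accurate in every dimension (Theorem 4.1).
- For every admissible rule and every small $\ell$, there is a function on $R^4$, with absolute convexity and Hölder constants, on which the error is at least a constant times $\min\{1,\ell^{\nu_+}\}$. For the rules (1.5) the error is at least a constant, even when $\gamma=1$ (Theorem 5.1).

The two exponents agree for $1/3<\gamma\le1/2$ and for $\gamma=1$. For $1/2<\gamma<1$ a gap remains, with $0.95\,\nu_+<\nu_-<\nu_+$.

Section 2 derives a conservation law for (1.3), and Section 3 builds an algorithm on it. Section 4 proves the upper bound. Section 5 proves the lower bounds and makes the comparison with (1.5).

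## 2. A conservation law for the symmetrical Perry direction

Along (1.6), define

$$p_k=-u_k^Tg_k,\qquad q_k=-u_k^Tg_{k+1},\qquad b_k=u_k^Ty_k=p_k-q_k>0.$$

When $q_k>0$, define also

$$\lambda_k=\frac{b_k}{q_k},\qquad v_k=y_k+\lambda_kg_{k+1},\qquad m_k=\ell\eta_k+\frac{y_k^Tg_{k+1}}{q_k}.\tag{2.1}$$

Multiplying (1.3) by $\lambda_k$ gives $\lambda_kd_{k+1}=m_ku_k-v_k$. Moreover, $u_k^Tv_k=b_k-\lambda_kq_k=0$. Hence

$$u_{k+1}=\frac{m_ku_k-v_k}{\hat m_k},\qquad \hat m_k=\sqrt{m_k^2+\|v_k\|^2}.\tag{2.2}$$

Thus $v_k$ turns the direction, and $m_k$ acts as a mass that resists the turning.

Given positive numbers $M_0,M_1,\dots$, we call step $k$ *conservative* if $q_k>0$, $m_k=M_k$ and $M_{k+1}=\hat m_k$. We write $z_k=M_ku_k$.

**Proposition 2.1.** *Suppose that steps $0,\dots,k-1$ are conservative. Then, for $i<k$,*

$$g_{i+1}+z_{i+1}=g_i+z_i-\lambda_ig_{i+1},\qquad M_{i+1}^2=M_i^2+\|v_i\|^2.\tag{2.3}$$

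*With $\pi_0=1$ and $\pi_{i+1}=\pi_i/(1+\lambda_i)$, we have*

$$\|g_i-\pi_ig_0\|\le2M_i,\qquad i\le k.\tag{2.4}$$

**Proof.** By (2.2), $z_{i+1}=z_i-v_i$, which gives (2.3). The vectors $r_i=g_i+z_i-\pi_ig_0$ therefore satisfy

$$r_0=z_0,\qquad (1+\lambda_i)r_{i+1}=r_i+\lambda_iz_{i+1}.$$

So $r_i$ is a convex combination of $z_0,\dots,z_i$. Since the masses are nondecreasing, $\|r_i\|\le M_i$, and (2.4) follows. ■

The term $y_k$ in $v_k$ is exactly the symmetrizing term of (1.3), so (2.3) is a consequence of the symmetrization. The idea of treating gradient plus momentum as a single variable comes from [6, 7].

## 3. A conservative adaptive Perry algorithm

**Search direction.** By (2.4), conservative steps stay near $\mathcal N$ while the mass is small. For $q_k>0$ we solve $m_k=M_k$ for the parameter and apply the safeguard:

$$\bar\eta_k=\frac{M_k}{\ell}+\frac{y_k^Tg_{k+1}}{s_k^Tg_{k+1}},\qquad \eta_k=\max\left\{\bar\eta_k,\frac{2\|y_k\|^2}{y_k^Ts_k}\right\}.\tag{3.1}$$

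**Stepsize.** Every step is given by (1.6). It costs one gradient and no function value.

**Algorithm CSP (conservative symmetrical Perry)**

*Step 1.* Choose $x_0$, $\ell>0$ and $M>0$. Set $d_0=-g_0$, $M_0=M$ and $k=0$. Stop if $\|g_0\|\le16M$.

*Step 2.* Compute $x_{k+1}$ by (1.6). Stop if $\|g_{k+1}\|\le16M$.

*Step 3.* If $q_k>0$, compute $\eta_k$ by (3.1) and set $M_{k+1}=\hat m_k$. Otherwise take equality in (1.4) and set $M_{k+1}=M_k$.

*Step 4.* Compute $d_{k+1}$ by (1.3), increase $k$ by one and return to Step 2. ■

This rule is admissible. Compared with (1.5), it stores one additional scalar.

## 4. Convergence to the Newton trajectory

We use the following *assumptions*, with positive constants $\mu,H,\Gamma$ and $\gamma\in(0,1]$.

(i) *$(\nabla f(x)-\nabla f(x'))^T(x-x')\ge\mu\|x-x'\|^2$ for all $x,x'$, and $\|g_0\|\le\Gamma$.*

(ii) *$\|\nabla f(x)-\nabla f(x')\|\le H\|x-x'\|^\gamma$ whenever $\|x-x'\|\le1$.*

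Let $\ell\le1$ and $\omega=H\ell^\gamma$. Then

$$\mu\ell\le b_k\le\|y_k\|\le\omega.\tag{4.1}$$

The first estimate below is a standard consequence of convexity and Hölder continuity.

**Proposition 4.1.** *Suppose that (i) and (ii) hold. If $0<D\le2H$ and $\|\nabla f(x)-\nabla f(x')\|\ge D$, then*

$$f(x)-f(x')-\nabla f(x')^T(x-x')\ge\frac D2\left(\frac D{2H}\right)^{1/\gamma}.\tag{4.2}$$

*Consequently,*

$$\|y_k\|^2\le\Theta b_k,\qquad\Theta=\left(4H^2\mu^{\gamma-1}\ell^{3\gamma-1}\right)^{1/(1+\gamma)}.\tag{4.3}$$

**Proof.** Let $\varphi(x)\ge0$ be the left side of (4.2), and let $e$ be the unit vector along $\nabla\varphi(x)$. For $t=(D/2H)^{1/\gamma}\le1$,

$$0\le\varphi(x-te)\le\varphi(x)-tD+Ht^{1+\gamma}=\varphi(x)-tD/2.$$

This is (4.2). Apply it to $x_k,x_{k+1}$ in both orders, with $D=\|y_k\|$, and add. This gives $\ell b_k\ge\|y_k\|(\|y_k\|/2H)^{1/\gamma}$, that is,

$$\|y_k\|^2\le(2H)^{2/(1+\gamma)}(\ell b_k)^{2\gamma/(1+\gamma)}.$$

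Divide by $b_k$ and use $b_k\ge\mu\ell$. ■

The main danger is that $u_k$ becomes almost orthogonal to the gradient, since $\lambda_k$ and the mass may then become large. We exclude this by applying (4.2) across many steps at once. Put

$$R_i=-z_i^Tg_i/\|g_i\|=M_ip_i/\|g_i\|,$$

so that $R_0=M$.

**Proposition 4.2.** *Suppose that (i) and (ii) hold and that*

$$2\omega\le D\le\min\{M/3,2H\},\qquad\left(\frac D{2H}\right)^{1/\gamma}>\frac{540D^3}{\mu M^2}.\tag{4.4}$$

*Suppose that steps $0,\dots,k-1$ are conservative, and that $M_i\le2M$ and $\|g_i\|>16M$ for $i\le k$. Then $R_k>D$.*

**Proof.** Assume that $R_k\le D$. Let $J<k$ be the last index with $R_J\ge3D$, and put

$$G=\|g_J\|,\qquad e=-g_J/G,\qquad\tau_i=\sum_{r=J}^{i-1}\lambda_r.$$

Then $G>16M\ge48D$. The unit vectors along $g_i$ and $g_J$ differ by at most $2\|g_i-g_J\|/G$, so $|R_i-e^Tz_i|\le\frac14\|g_i-g_J\|$. By (2.3),

$$g_i-g_J=z_J-z_i-\sum_{r=J}^{i-1}\lambda_rg_{r+1}.\tag{4.5}$$

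Take the inner product with $e$. If $g_J,\dots,g_i$ all lie within $2D$ of $g_J$, we obtain

$$R_i\ge R_J-\tfrac54\|g_i-g_J\|+(G-2D)\tau_i.\tag{4.6}$$

For $i=J+1$ this gives $R_J\le3D+\frac54\omega$. Hence $R_i\le4D$ for $J\le i\le k$.

There is a first $j\in(J,k]$ with $\|g_j-g_J\|\ge D$, since otherwise (4.6) would give $R_k\ge7D/4$. As $\|g_j-g_J\|\le D+\omega\le2D$ and $R_j<R_J$, inequality (4.6) yields $(G-2D)\tau_j\le5D/2$. Therefore

$$\tau_j\le3D/G.$$

For $J\le i<j$ we have $p_i=R_i\|g_i\|/M_i\le5DG/M$ and $b_i=\lambda_iq_i\le\lambda_ip_i$. By (4.1),

$$\mu\ell(j-J)\le\sum_{i=J}^{j-1}b_i\le15D^2/M.\tag{4.7}$$

Now take the inner product of (4.5) with $u_i$, for $J\le i<j$. The masses are nondecreasing, so $u_i^T(z_J-z_i)\le M_J-M_i\le0$. For $J\le r<i$ we have $-u_i^Tg_{r+1}\le p_i+2D\le6DG/M$. Adding $b_i$, we get

$$u_i^T(g_{i+1}-g_J)\le\frac{6DG}{M}\tau_{i+1}\le\frac{18D^2}{M}.$$

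By convexity and (4.7),

$$f(x_j)-f(x_J)-g_J^T(x_j-x_J)\le\ell\sum_{i=J}^{j-1}u_i^T(g_{i+1}-g_J)\le\frac{270D^4}{\mu M^2}.$$

Since $\|g_j-g_J\|\ge D$, this contradicts (4.2) and (4.4). ■

**Theorem 4.1.** *Suppose that (i) and (ii) hold with $\gamma>1/3$. There is a constant $C\ge1$, depending only on $\mu,H,\Gamma,\gamma$, with the following property. If*

$$C\ell^{\nu_-}\le M\le1,$$

*then Algorithm CSP stops after $N\le1+2\Gamma/(\mu\ell)$ steps, and its run is $(25M/\mu)$-accurate.*

**Proof.** Put $D=\kappa M^{2\gamma/(3\gamma-1)}$, where $\kappa>0$ satisfies

$$\kappa\le\min\{1/3,2H\},\qquad540(2H)^{1/\gamma}\kappa^{3-1/\gamma}<\mu.$$

Such a $\kappa$ exists because $\gamma>1/3$. Since $2\gamma/(3\gamma-1)\ge1$, all conditions in (4.4) hold, except possibly $2\omega\le D$. By (1.7) and (4.3), a large enough $C$ ensures

$$4\Gamma\Theta\le M^2,\qquad8\Gamma\omega\le MD.\tag{4.8}$$

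If $\|g_0\|\le16M$, the conclusion follows from (i) with $N=0$. Otherwise $\Gamma>16M$, and (4.8) gives $\Theta\le M/64$ and $\omega\le D/128$. In particular, (4.4) holds.

Let $N\le\infty$ be the stopping index. We prove by induction on $k<N$ that all steps before $k$ are conservative, that $M_k\le2M$, and that $R_k>D$. This is true for $k=0$. Assume it up to $k$, and let $k+1<N$.

For $i\le k$ we have $p_i>D\|g_i\|/(2M)$. Hence

$$q_i\ge\frac{D\|g_{i+1}\|}{2M}-2\omega\ge\frac{D\|g_{i+1}\|}{4M}>0,$$

and therefore

$$\max\left\{\lambda_i\|g_{i+1}\|,\ \frac{|y_i^Tg_{i+1}|}{q_i}\right\}\le\frac{4M\omega}{D}\le\frac M{32}.\tag{4.9}$$

Thus $\ell\bar\eta_k\ge31M/32>2\Theta\ge2\|y_k\|^2/b_k$. So $\eta_k=\bar\eta_k$, and step $k$ is conservative.

Next, $M_{k+1}\le M_k+\|v_k\|\le3M$. By (2.4) and $\|g_{i+1}\|>16M$, we have $\|g_{i+1}\|\le2\pi_{i+1}\Gamma$ for $i\le k$. Since $\lambda_i\pi_{i+1}=\pi_i-\pi_{i+1}$,

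$$\sum_{i\le k}b_i\le\sum_{i\le k}\lambda_i\|g_{i+1}\|\le2\Gamma.\tag{4.10}$$

From (2.3), (4.3) and (4.8)–(4.10),

$$M_{k+1}^2\le M^2+2\sum_{i\le k}\left(\|y_i\|^2+\lambda_i^2\|g_{i+1}\|^2\right)\le M^2+4\Gamma\Theta+\frac{16\Gamma M\omega}{D}\le4M^2.$$

Proposition 4.2 now gives $R_{k+1}>D$, which completes the induction.

The bound on $N$ follows from (4.1) and (4.10). By (2.4), $\|g_k-\pi_kg_0\|\le4M$ for $k<N$, while $\|g_N\|\le16M$.

Conversely, let $\pi\in[0,1]$, and take the largest $k<N$ with $\pi_k\ge\pi$. The number $(\pi_k-\pi)\|g_0\|$ is at most $8M+\omega$ if $k<N-1$, and at most $20M+\omega$ if $k=N-1$. In both cases $\|g_k-\pi g_0\|\le25M$. By (i), the inverse of $\nabla f$ is Lipschitz with constant $1/\mu$, and the theorem follows. ■

The choice $M=C\ell^{\nu_-}$ gives the error $O(\ell^{\nu_-})$. The choice $M=1/\log(1/\ell)$ gives convergence to $\mathcal N$ for every $\gamma>1/3$ without knowledge of any constant.

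## 5. Lower bounds and comparisons

We construct the gradients while the algorithm runs, as in the resisting oracles of Nemirovsky and Yudin [11]. Afterwards we show that they come from a function satisfying (i) and (ii). The Newton trajectory will bend steadily, and small transversal perturbations of the gradient will keep the polygon from bending with it.

Write $x=(x^{(1)},x^{(2)},x^\perp)\in R^4$, with $x^\perp\in R^2$. Fix a smooth, compactly supported function $\chi$ equal to $1$ on the unit ball, and put

$$F(x)=\tfrac12\|x\|^2-x^{(1)}-\sigma\chi(x)\,x^{(2)}\left(x^{(1)}+\tfrac12(x^{(1)})^2\right).$$

Fix $\sigma\in(0,0.01]$ so small that $\|\nabla^2F-I\|\le0.01$ everywhere. Let $\delta(x)$ be the norm of the last three components of $\nabla F(x)$. This function vanishes on the Newton trajectory of $F$ from the origin.

Let $K$ be a sufficiently large absolute constant, and let $\ell\le K^{-6}$. All constants in the $O(\cdot)$ terms are absolute and independent of $K$. We treat two settings together.

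(A) The rule is any admissible rule, $a=\min\{K\ell^{2\gamma/(1+\gamma)},\sqrt\ell/2\}$, and $\zeta=a/(K\sqrt\ell)$.

(B) The rule is one of the rules (1.5), $a=K\ell$, and $\zeta=1/K$.

Put $E=\zeta/K$. In both settings,

$$K\ell\le a\le\sqrt\ell/2,\qquad Ka\le E,\qquad\zeta\le1/K.$$

Start at $x_0=0$. At $x_k$, return the value $F(x_k)$ and the gradient

$$g_k=\nabla F(x_k)+\xi_k.$$

Here $\xi_0=ae_3$, and $\xi_{k+1}\in\operatorname{span}\{e_3,e_4\}$ is chosen so that

$$\|\xi_{k+1}\|=a,\qquad\xi_{k+1}^Tu_k=0,\qquad\xi_{k+1}^T\xi_k\le0.\tag{5.1}$$

Stop the construction at the first index $N$ with $\delta(x_N)>E$ or $x_N^{(1)}>1/2$. Write $u_k=(c_k,w_k,u_k^\perp)$ and $h_k=-u_k^T\xi_k$.

**Proposition 5.1.** *For $k<N$ we have $c_k\ge0.85$ and $0\le h_k\le0.4\ell$. For $k+1<N$ we have*

$$\|u_{k+1}-u_k\|\le0.51\,\ell/a\le1/K.\tag{5.2}$$

*In particular, $N$ is finite and $x_0,\dots,x_N$ lie in the unit ball.*

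**Proof.** Since $u_0=(e_1-ae_3)/\sqrt{1+a^2}$, the bounds hold for $k=0$. Assume them up to $k$, with $k+1<N$. Then $\|x_{k+1}\|\le x_{k+1}^{(1)}/0.85<1$. We omit the index $k$ where possible.

We have $y=\ell Au+\xi_{k+1}-\xi_k$ with $\|A-I\|\le0.01$. By (5.1),

$$0.99\ell\le b=\ell u^TAu+h\le1.41\ell.$$

The first component of $g_{k+1}$ lies in $[-1.01,-0.49]$, and the others are $O(E)$. Hence $q>0$, $\|g_{k+1}\|/q=O(1)$, and

$$v=y-(b/c)e_1+O(\ell E).\tag{5.3}$$

Let $r=\|\xi_{k+1}-\xi_k\|\in[\sqrt2a,2a]$. Both $y$ and $v$ equal $\xi_{k+1}-\xi_k+O(\ell)$, so their norms are $(1+O(1/K))r$. The safeguard (1.4) and (2.1) give

$$\hat m\ge m\ge\frac{2\|y\|^2}{b}-O(\|y\|)=(2+O(1/K))\frac{r^2}{b},\qquad\frac\ell m=O(K^{-2}).\tag{5.4}$$

By (2.2), $\|u_{k+1}-u\|\le\|v\|/m\le0.51b/r$, which proves (5.2). Since $\xi_{k+1}^T(\xi_{k+1}-\xi_k)=r^2/2$,

$$h_{k+1}=\frac{\xi_{k+1}^Tv}{\hat m}=(1+O(1/K))\frac{r^2}{2\hat m}.\tag{5.5}$$

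Thus $0<h_{k+1}\le0.26b\le0.4\ell$.

If $c\ge0.86$, then $c_{k+1}\ge0.85$ by (5.2). Suppose that $c<0.86$. We have $\hat m-m\le\|v\|^2/(2m)\le0.26b$, so (5.3) gives

$$\hat m(c_{k+1}-c)=-v^{(1)}-(\hat m-m)c\ge b\left(\frac1c-0.26c\right)-\ell(c+0.02)>0.$$

This completes the induction. The last assertion follows because $x_k^{(1)}$ increases by at least $0.85\ell$ at each step. ■

**Proposition 5.2.** *In both settings, $\delta(x_N)>E$.*

**Proof.** For $k<N$ put

$$\vartheta_k=\sigma(1+x_k^{(1)}),\qquad W_k=w_k/c_k,\qquad\Delta_k=\vartheta_k-W_k.$$

Here $\vartheta_k$ is the slope of the Newton trajectory of $F$, and it increases with $k$. The number $\Delta_k$ is the lag of the polygon behind this slope. Direct calculation gives

$$y_k^{(2)}=\partial_2F(x_{k+1})-\partial_2F(x_k)=-\ell c_k\Delta_k-\tfrac12\sigma\ell^2c_k^2.\tag{5.6}$$

It suffices to prove

$$\Delta_k\ge\zeta/8,\qquad k<N.\tag{5.7}$$

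Indeed, (5.6) then gives $-\partial_2F(x_N)\ge\zeta x_N^{(1)}/8$, so that $x_N^{(1)}>1/2$ also implies $\delta(x_N)>E$.

Let $k+1<N$, and omit the index $k$. By (5.3) and (5.6),

$$v^{(2)}=-\ell c\Delta+O(\ell E),\qquad(u^\perp)^Tv^\perp=\ell\|u^\perp\|^2+h+O(\ell E).\tag{5.8}$$

From (2.2) and $u^Tv=0$,

$$\hat m\,c_{k+1}(W_{k+1}-W)=Wv^{(1)}-v^{(2)}=-(1+W^2)v^{(2)}-\frac Wc(u^\perp)^Tv^\perp.$$

Since $c^2(1+W^2)\le1$, it follows for $\Delta\ge0$ that

$$W_{k+1}-W\le\frac{\ell}{\hat m\,c\,c_{k+1}}\left[\Delta-W\left(\|u^\perp\|^2+\frac h\ell\right)+O(E)\right].\tag{5.9}$$

*An auxiliary bound in setting (A).* Put $\phi(t)=t/\sqrt{1+t^2}$ and $Z_k=\phi(\vartheta_k)-w_k$. We show by induction that

$$Z_k\ge\zeta,\qquad k<N.\tag{5.10}$$

Initially $Z_0=\phi(\sigma)>0.9\sigma$. If $Z\ge\sigma/4$, the induction step follows from (5.2).

Suppose that $\zeta\le Z<\sigma/4$. Then $\sigma/2\le w\le\phi(\vartheta)$. The function $t\mapsto\vartheta\sqrt{1-t^2}-t$ vanishes at $\phi(\vartheta)$ and is $2$-Lipschitz on $[0,\phi(\vartheta)]$. Hence

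$$c\Delta\le\vartheta\sqrt{1-w^2}-w\le2Z.$$

By (5.8), $-v^{(2)}\le3\ell Z$, so

$$w_{k+1}\le\frac{mw+3\ell Z}{\sqrt{m^2+\|v\|^2}}.\tag{5.11}$$

If $Z\ge2\zeta$, then (5.4) gives $w_{k+1}\le w+Z/2$, and $Z_{k+1}\ge\zeta$.

If $Z<2\zeta$, we eliminate $m$ from (5.11) by the Cauchy–Schwarz inequality. This is why no choice of $\eta_k$ can help. Since $\|v\|\ge a$,

$$w_{k+1}\le\sqrt{w^2+\frac{9\ell^2Z^2}{a^2}}\le w+\frac{36\ell^2\zeta^2}{\sigma a^2}=w+\frac{36\ell}{\sigma K^2}.$$

On the other hand, $\phi(\vartheta_{k+1})-\phi(\vartheta)\ge\sigma\ell/2$. For large $K$ we get $Z_{k+1}\ge Z$, which proves (5.10).

*Proof of (5.7).* Initially $\Delta_0=\sigma$. If $\Delta\ge\sigma/2$, the induction step follows from $|W_{k+1}-W|=O(1/K)$. So suppose that $\zeta/8\le\Delta<\sigma/2$. Then $k\ge1$ and $W\ge\sigma/2$.

If $\Delta\ge\zeta/4$, then (5.4) and (5.9) give $W_{k+1}-W\le\Delta/2$, and $\Delta_{k+1}\ge\zeta/8$.

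If $\Delta<\zeta/4$, it is enough to show that

$$W\left(\|u^\perp\|^2+h/\ell\right)\ge3\zeta/4,\tag{5.12}$$

since the bracket in (5.9) is then negative and $\Delta_{k+1}\ge\Delta$.

In setting (A), the identity $w=\phi(W)\sqrt{1-\|u^\perp\|^2}$ gives $Z\le\Delta+W\|u^\perp\|^2$. So (5.12) follows from (5.10).

In setting (B), every step $i$ with $i+1<N$ satisfies

$$0.99\le y_i^Ts_i/\|s_i\|^2\le1.41,\qquad\|y_i\|^2/y_i^Ts_i\ge K^2.$$

Thus $t_i\le1.02$ for all three variants, and the second entry in (1.5) is the larger one. Consequently $\hat m_i=(2+O(1/K))\|\xi_{i+1}-\xi_i\|^2/b_i$, and (5.5) gives $h_{i+1}\ge\ell/5$. Hence $Wh/\ell\ge\sigma/10\ge\zeta$, which proves (5.12). ■

It remains to find a function with these data. We use a convex envelope, following the extension formula of Azagra, Le Gruyer and Mudarra [12], with one more term that keeps the function close to $F$.

**Proposition 5.3.** *There is a function $f\in C^1(R^4)$, uniformly convex with $\mu=1/10$, such that $f(x_k)=F(x_k)$ and $\nabla f(x_k)=g_k$ for $k\le N$. Its gradient is Lipschitz with constant $55a^2/\ell^2$, and $\|\nabla f-\nabla F\|\le2a$ everywhere.*

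**Proof.** We have $\xi_i^Tu_i\le0$ for $i<N$, and $\xi_i^Tu_{i-1}=0$ for $i\ge1$. Also $\|x_j-x_i\|\ge0.85|j-i|\ell$. Summing (5.2) forwards or backwards from $i$ gives

$$\xi_i^T(x_j-x_i)\le0.51\ell^2\,\frac{|j-i|(|j-i|-1)}2\le0.36\|x_j-x_i\|^2.\tag{5.13}$$

The function $\tilde F=F-\|x\|^2/20$ has Hessian between $0.89I$ and $0.91I$. Put $\Lambda=54a^2/\ell^2$ and

$$T_i(x)=\tilde F(x_i)+(\nabla\tilde F(x_i)+\xi_i)^T(x-x_i),\qquad Q_i(x)=T_i(x)+\tfrac\Lambda2\|x-x_i\|^2.$$

By (5.13), $T_j(x_j)-T_i(x_j)\ge\|x_j-x_i\|^2/12$. Moreover, $\|\nabla T_j-\nabla T_i\|\le3(a/\ell)\|x_j-x_i\|$. Therefore

$$\min_x\,(Q_j-T_i)=T_j(x_j)-T_i(x_j)-\frac{\|\nabla T_j-\nabla T_i\|^2}{2\Lambda}\ge0.$$

The Hessian bounds and $\|\xi_i\|=a$ also give $T_i\le\tilde F+a^2$ and $Q_i\ge\tilde F-a^2$.

Let $\tilde f$ be the convex envelope of $\Phi=\min\{\tilde F+a^2,Q_0,\dots,Q_N\}$. Then

$$T_i\le\tilde f\le Q_i,\qquad|\tilde f-\tilde F|\le a^2.\tag{5.14}$$

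The inequality $\Phi(x+d)+\Phi(x-d)-2\Phi(x)\le\Lambda\|d\|^2$ holds because it holds for each function in the minimum. It passes to $\tilde f$ on translating convex combinations by $\pm d$. A convex function with this property has a $\Lambda$-Lipschitz gradient.

By (5.14), $f=\tilde f+\|x\|^2/20$ has the required values and gradients at the points $x_i$. Finally, let $d=\nabla\tilde f(x)-\nabla\tilde F(x)$. Convexity and (5.14) give

$$\nabla\tilde f(x)^Td\le\tilde f(x+d)-\tilde f(x)\le\nabla\tilde F(x)^Td+\tfrac12\|d\|^2+2a^2,$$

so $\|d\|\le2a$. ■

**Theorem 5.1.** *There are absolute constants $H_0,\ell_0,\varepsilon_0>0$ such that the following statements hold for the iteration (1.3), (1.6) whenever $0<\ell\le\ell_0$.*

(a) *For every $\gamma\in(0,1]$ and every admissible rule, there is a function on $R^4$ satisfying (i) and (ii) with $\mu=1/10$, $\Gamma=2$ and $H=H_0$, on which the run from $x_0=0$ is not $\varepsilon_0\min\{1,\ell^{\nu_+}\}$-accurate.*

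(b) *For each of the three rules (1.5), there is such a function with $\gamma=1$ on which the run is not $\varepsilon_0$-accurate.*

**Proof.** Use setting (A) for (a), and setting (B) with $\gamma=1$ for (b). Let $f$ be given by Proposition 5.3. The rule is deterministic, so its run on $f$ begins with $x_0,\dots,x_N$.

For $t=\|x-x'\|\le1$,

$$\|\nabla f(x)-\nabla f(x')\|\le\min\left\{\frac{55a^2}{\ell^2}t,\ 1.01t+4a\right\}\le\left(2+55a^{1+\gamma}\ell^{-2\gamma}\right)t^\gamma.$$

Here we used $\min\{X,Y\}\le X^\gamma Y^{1-\gamma}$. Hence (ii) holds with $H_0=2+55K^2$.

At a point $x\in\mathcal N$ we have $\nabla f(x)=\pi(-e_1+ae_3)$, so $\delta(x)\le3a$. The function $\delta$ is $1.01$-Lipschitz, and Proposition 5.2 gives

$$\operatorname{dist}(x_N,\mathcal N)\ge(E-3a)/1.01\ge E/2.$$

Furthermore, $\|\nabla F(x^*)\|\le2a$, whereas $\partial_1F(x_k)\le-0.48$ for $k\le N$. So $\|x_k-x^*\|>0.4$ for all these $k$. The run therefore leaves $\mathcal N$ before it approaches $x^*$, and it is not $\varepsilon$-accurate for any $\varepsilon<E/2$.

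In setting (A), $E/2\ge\min\{1,\ell^{\nu_+}\}/(4K^2)$. In setting (B), $E/2=1/(2K^2)$. Take $\ell_0=K^{-6}$ and $\varepsilon_0=1/(5K^2)$. ■

Table 1 combines Theorems 4.1 and 5.1.

**Table 1.** Order of the worst-case error as $\ell\to0$, for $n=4$ and fixed $\mu\le1/10$, $\Gamma\ge2$, $H\ge H_0$.

| Exponent | Best admissible rule | Rules (1.5) |
|---|---|---|
| $0<\gamma\le1/3$ | bounded away from $0$ | bounded away from $0$ |
| $1/3<\gamma\le1/2$ | $\ell^{(3\gamma-1)/(2+2\gamma)}$, attained by CSP | bounded away from $0$ |
| $1/2<\gamma<1$ | between $\ell^{\nu_+}$ and $\ell^{\nu_-}$ | bounded away from $0$ |
| $\gamma=1$ | $\sqrt\ell$, attained by CSP | bounded away from $0$ |

## 6. Conclusions

The term that symmetrizes the Perry matrix gives the iteration a conservation law, in which $\ell\eta_k$ essentially plays the role of a mass. With steps of constant length, this law lets a memoryless method follow the Newton trajectory of a uniformly convex function that need not be twice differentiable. For deterministic rules obeying (1.4), this is possible uniformly over the classes in Table 1 exactly when the Hölder exponent exceeds $1/3$. For Lipschitz gradients the optimal error has order $\sqrt\ell$, and it is attained with $\eta_k$ of order $\ell^{-1/2}$.

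These results concern the path of the iterates. They do not claim faster minimization, and they do not apply to ACGSSV with its line search, acceleration and restart in operation. The exact exponent for $1/2<\gamma<1$, and the threshold in dimensions two and three, are not determined here.
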